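# The sensitivity function of a Markov chain with one imprecise transition probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary probability of a finite Markov chain is a linear-fractional function of any one transition probability. We ask what replaces this law in an imprecise Markov chain, where that transition probability may be chosen anew at every step from an interval of width $\delta$. The limit upper probability $S(\delta)$ of a state is governed by a renewal equation with a positive part. We show that, up to scale, $S$ can approximate every continuous non-decreasing function. For chains with rational data, we determine the possible sets of rational widths at which $S$ is rational: they are exactly the $\Sigma^0_2$ sets. We also construct a single strictly positive chain for which no algorithm decides whether $S(\delta)\le r$, given rational $\delta$ and $r$. So the limit in the imprecise Perron–Frobenius Theorem, although easy to approximate, admits no exact comparison with a threshold, even when all the imprecision lies in one arbitrarily short interval.

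## 1 Setting the scene

The simplest sensitivity analysis varies one parameter and records the effect on one output. For Bayesian networks, the resulting *sensitivity function* is a quotient of two linear functions (Coupé and van der Gaag, 2002). The same holds for the stationary probabilities of a Markov chain.

De Cooman, Hermans and Quaeghebeur (2008) study a more cautious analysis, in which the transition probabilities range over credal sets and need not stay the same over time. They prove that, for a regular upper transition operator, the upper expectation for the state at time $n$ converges to a limit $\overline E_\infty$ that does not depend on the initial model. They express this limit as a series for contamination models, and approximate it numerically for probability intervals. We ask the one-parameter question about it: *if a single transition probability lies in an interval, how can the limit depend on the width of that interval?*

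Work on the limit has mostly dealt with existence and uniqueness (Hartfiel, 1998; De Cooman et al., 2009; Hermans and De Cooman, 2012) and with perturbation bounds (Škulj, 2016). Sangalli, Quaeghebeur and Krak (2026) compute the extreme stationary probabilities from return times. These describe long-run time averages and, as they point out, can differ from the limit considered here.

The closest computational results concern Markov decision processes. Balaji et al. (2019) prove that finite-horizon value iteration is EXPTIME-complete, and Varonka and Watanabe (2025) give decidable cases of the question whether an iterate equals a given vector. Suilen and Pérez (2026) show that discounted robust values can be found exactly in polynomial time when the rows are specified separately. They obtain undecidability when the uncertainty couples different states. In our chains only one row is uncertain at all.

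We recall the classical answer below and define our model in Section 2. Section 3 deals with the shapes of sensitivity functions, Section 4 with their exact values, and Section 5 gives examples. The proofs are in the Appendix.

### 1.1 The classical sensitivity function

Let $T$ be a strictly positive stochastic matrix on a finite set $\mathscr X$, with stationary mass function $\pi$. We let $T$ act on real-valued maps $h$ on $\mathscr X$, write $I_x$ for the indicator of $\{x\}$, and put $\Delta_{x,x'}h:=h(x)-h(x')$.

Fix states $s,u,v,z$ with $u\ne v$, and let $\Delta:=\Delta_{u,v}$. Moving mass $\theta$ from the transition $s\to v$ to the transition $s\to u$ gives the operator $T_\theta h=Th+\theta(\Delta h)I_s$. Define the *response sequences*

$$a_n:=\Delta T^{n-1}I_s,\qquad b_n:=\Delta T^{n-1}I_z,\qquad n\ge1.$$

By the perturbation formula of Schweitzer (1968), the stationary probability of $z$ under $T_\theta$ is

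$$\pi_\theta(z)=\pi(z)+\pi(s)\,\frac{\theta\sum_n b_n}{1-\theta\sum_n a_n}.\tag{1}$$

This function is determined by three numbers, and its values are rational when the data are.

## 2 Towards imprecise sensitivity functions

We now give the state $s$ the credal set $\{T_\theta(s,\cdot):0\le\theta\le\delta\}$ and keep all other rows precise. This is a probability interval model. It is also a belief function model whose only non-singleton focal element is $\{u,v\}$. With $r^+:=\max\{r,0\}$, its upper transition operator is

$$\overline T_\delta h=Th+\delta\,(\Delta h)^+I_s.\tag{2}$$

**Definition 1** (Sensitivity function). *A* one-interval model *is a tuple $(T,s,u,v,z)$ as above, with $T$ rational and $T(s,v)>\frac12$. Its* sensitivity function *is the limit upper probability of $z$:*

$$S(\delta):=\overline E_\infty(I_z)=\lim_{n\to\infty}\overline T_\delta^{\,n}I_z(x),\qquad 0\le\delta\le\tfrac12,$$

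*where $x$ is any state.*

The condition on $T(s,v)$ only serves to give all these functions a common domain.

Convergence is easy to see here. All admissible rows give $v$ at least some mass $\eta>0$, so the values of $\overline T_\delta h$ lie in $\eta h(v)+(1-\eta)[\min h,\max h]$. This yields nested bounds

$$\min\overline T_\delta^{\,n}I_z\le S(\delta)\le\max\overline T_\delta^{\,n}I_z\tag{3}$$

that differ by at most $(1-\eta)^n$, uniformly in $\delta$. Hence $S$ is continuous and can be approximated to any precision. It is non-decreasing because the credal set grows with $\delta$.

Our first contribution is that, up to scale and approximation, there are no other restrictions on the shape of $S$. Our second is that the computable bounds (3) impose the only restriction on the set of rational widths where $S$ is rational, and that they cannot be replaced by an exact comparison procedure.

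## 3 The shapes of sensitivity functions

We begin by reducing the operator recursion to a scalar one.

**Proposition 2** (Renewal Formula). *For any one-interval model,*

$$S(\delta)=\pi(z)+\pi(s)\sum_{n\ge1}y_n,\qquad\text{where}\quad y_n=\delta\Big(b_n+\sum_{k=1}^{n-1}a_ky_{n-k}\Big)^+.\tag{4}$$

Without the positive part, summing over $n$ would return Eq. (1). The formula also tells us when the two analyses agree.

**Corollary 3.** *Let $\delta>0$. Then $S(\delta)=\max_{0\le\theta\le\delta}\pi_\theta(z)$ if and only if either $\Delta T^nI_z\le0$ for all $n\ge0$, or $\Delta T_\delta^nI_z\ge0$ for all $n\ge0$.*

In general, nothing remains of the linear-fractional form.

**Theorem 4** (Shape Theorem). *A function $\varphi\colon[0,\frac12]\to\mathbb R$ is a uniform limit of functions $C\,(S-S(0))$, with $C>0$ and $S$ a sensitivity function, if and only if it is continuous and non-decreasing and $\varphi(0)=0$.*

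A sensitivity function can therefore be almost a staircase, with any number of steps at prescribed widths. Its values at small widths are no guide to its relative growth at larger ones.

## 4 The exact values of sensitivity functions

Our main construction places an arbitrary computable sequence of polynomials inside one sensitivity function, with no error term. We give the zero polynomial degree $0$.

**Theorem 5** (Series Theorem). *From a program for a sequence $P_1,P_2,\dots$ of polynomials with integer coefficients, one can construct a one-interval model such that*

$$S(\delta)=R(\delta)+U(\delta)\sum_{k\ge1}2^{-m_k}\delta^{n_k}P_k(\delta)\qquad\text{for all }\delta\in[0,\tfrac12],\tag{5}$$

*where:*

1. *$R\in\mathbb Q(\delta)$ has no poles in $[0,\frac12]$, and $U\in\mathbb Q[\delta]$ is positive on $(0,\frac12]$;*
2. *$(m_k)$ and $(n_k)$ are computable sequences of positive integers, with $n_{k+1}\ge2^kn_k$ and $m_k=O(n_k)$;*
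3. *$\deg P_k\le n_k$, and $|P_k|\le2^{m_k}$ on $[0,\frac12]$.*

*In this model, some power of $T$ has identical rows, and we may take $\eta=\frac14$.*

So the unperturbed chain reaches equilibrium exactly after finitely many steps, and the bounds (3) differ by at most $(3/4)^n$.

It is well known that piecewise linear dynamics can simulate computation (Koiran et al., 1994; Siegelmann and Sontag, 1995). Baeumer and Kresin (2026) use this to show that stationarity of multivariate rectified Hawkes processes is undecidable. We face two further difficulties. Eq. (4) has only one nonlinearity, with time-invariant weights. More seriously, $S$ adds up *everything* a simulation does, so the result of a computation is mixed with all its intermediate values.

For the first difficulty we use time multiplexing. Stelzer et al. (2021) fold a network into one neuron using time-varying weights. We use a Sidon-type set of time slots and inhibition instead. For the second, we store each value together with its complement, as in dual-rail circuits, so that their total is constant. This leaves the contributions of the zero tests. The key step is to let the simulation calculate each of these before the test occurs, and subtract it in advance.

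We draw two consequences. Let $\mathscr D:=\mathbb Q\cap(0,\frac12]$. A set $W\subseteq\mathscr D$ is $\Sigma^0_2$ if $W=\{\delta:(\exists i)(\forall j)\,\mathcal R(\delta,i,j)\}$ for a decidable relation $\mathcal R$, where $i$ and $j$ range over the non-negative integers.

**Theorem 6** (Rationality Theorem). *A set $W\subseteq\mathscr D$ equals $\{\delta\in\mathscr D:S(\delta)\in\mathbb Q\}$ for some one-interval model if and only if it is $\Sigma^0_2$. The model can then be chosen so that $S(\delta)$ is transcendental for every $\delta\in\mathscr D\setminus W$.*

The passage from Eq. (5) to transcendence is Mahler's (1965) argument for lacunary series. Power series with prescribed sets of algebraic values are a classical subject; see Marques and Moreira (2017). The point here is that one finite rational matrix generates the whole series.

**Theorem 7** (Undecidability Theorem). *There is a fixed one-interval model for which each of the relations $S(\delta)<r$, $S(\delta)=r$ and $S(\delta)>r$ is undecidable, given $\delta\in\mathscr D$ and $r\in\mathbb Q$. This remains so if $\delta$ is restricted to any interval $(0,\delta_0]$ with $\delta_0>0$.*

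In particular, it is undecidable whether the invariant credal set lies in a given rational half-space.

## 5 Examples

**Example 5.1** (Two states). Take the matrix $T=\left[\begin{smallmatrix}0.15&0.85\\0.85&0.15\end{smallmatrix}\right]$ from De Cooman et al. (2008, Example 5.3). Let $s=u=z$ be the first state and $v$ the second. The differences $d_n:=\Delta\overline T_\delta^{\,n}I_z$ satisfy $d_0=1$ and $d_{n+1}=-0.7d_n+\delta d_n^+$, so they alternate in sign. Summing $y_{n+1}=\delta d_n^+$ gives

$$S(\delta)=\frac12+\frac{\delta}{2(0.51+0.7\delta)},\qquad\text{whereas}\qquad\pi_\delta(z)=\frac12+\frac{\delta}{2(1.7-\delta)}.$$

The first function is concave and the second is convex. ♦

**Example 5.2** (A corner). Let $\varepsilon:=16^{-4}$. Lemma 8 below gives a six-state model whose only non-zero responses are $a_2=b_2=\varepsilon$, $b_4=-\varepsilon^2/4$ and $b_3=-b_2-b_4$. By Eq. (1), a constant perturbation has no effect on the stationary probability of $z$. But Eq. (4) gives

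$$S(\delta)=\pi(z)+\pi(s)\Big(\varepsilon\delta+\frac{\varepsilon^2\delta\,(\delta-\frac14)^+}{1-\varepsilon\delta}\Big),$$

which is strictly increasing and has a corner at $\delta=\frac14$. ♦

**Example 5.3** (Prescribed rational values). By Theorem 6, there is a model whose limit upper probability is rational when the reduced denominator of $\delta\in\mathscr D$ is prime, and transcendental otherwise. In another model, $S(2^{-l})$ is rational exactly when the $l$-th Turing machine halts on only finitely many inputs. For that model, rationality is undecidable even with an oracle for the halting problem. ♦

## 6 Conclusions

Allowing one transition probability to vary over time turns the three-parameter family (1) into a class of functions with essentially arbitrary monotone shapes and undecidable exact values. Strict positivity and fast convergence do not prevent the latter. The backwards recursion settles every strict inequality between $S(\delta)$ and $r$ after finitely many steps, but no method can certify all the equalities.

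These results do not affect numerical approximation. Our chains are very large, and the effects we construct are small in absolute terms. We do not know the least number of states for which Theorem 7 holds. Nor do we know whether it has a counterpart for contamination models. Their limits are sums of maxima of linear recurrence sequences, a kind of series that appears in the transcendence work of Bell, Diller and Jonsson (2020), but they lack the feedback that our construction uses.

## Appendix: Proofs

### A.1 The Renewal Formula

*Proof of Proposition 2.* Let $h_n:=\overline T_\delta^{\,n}I_z$ and $y_n:=\delta(\Delta h_{n-1})^+$. By Eq. (2), $h_n=Th_{n-1}+y_nI_s$, so

$$h_n=T^nI_z+\sum_{j=1}^ny_jT^{n-j}I_s.$$

Applying $\Delta$ gives the recursion in Eq. (4). The $\pi$-expectation of $h_n$ is $\pi(z)+\pi(s)\sum_{j\le n}y_j$, and it tends to $S(\delta)$ by Eq. (3). ∎

*Proof of Corollary 3.* The function (1) is monotone, so its maximum is attained at $0$ or $\delta$. Both values are at most $S(\delta)$. By Eq. (4), $S(\delta)=\pi(z)$ if and only if all $y_n$ vanish, that is, if and only if all $b_n\le0$. For the other endpoint, write $\overline T_\delta h=T_\delta h+\delta(-\Delta h)^+I_s$ and repeat the previous proof with $T_\delta$ and $-\Delta$. ∎

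### A.2 The Shape Theorem

*Proof of Theorem 4.* Necessity follows from Section 2. For sufficiency, the case $\varphi=0$ follows by letting $C\to0$, so we may assume $\varphi(\frac12)=1$.

*Step 1: approximating polynomials.* Let $\psi(\theta):=1-(1-\theta)^\ell$. Its powers are the polynomials behind the tribes construction of Ben-Or and Linial (1985). For $\tau\in(0,1)$, put $L:=\lceil(1-\tau)^{-\ell}\rceil$ and $F_\tau:=\frac1L\sum_{j=1}^L\psi^j$. This is a non-decreasing map of $[0,1]$ into itself, and for $\theta<1$,

$$1-L(1-\theta)^\ell\le F_\tau(\theta)\le\frac1{L(1-\theta)^\ell}.$$

So as $\ell\to\infty$, $F_\tau$ tends to the indicator of $(\tau,1]$, uniformly outside any neighbourhood of $\tau$.

Choose $\tau_1<\dots<\tau_J$ with $\varphi(\tau_i)=i/(J+1)$. Then $\#\{i:\tau_i<\theta\}/J$ is within $1/J$ of $\varphi(\theta)$. Using disjoint neighbourhoods of the $\tau_i$, we see that for large $\ell$ the polynomial

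$$G:=\frac1J\sum_{i=1}^JF_{\tau_i}=\sum_{i=1}^J\gamma_i\sum_{j=1}^{L_i}\psi^j,\qquad\gamma_i:=\frac1{JL_i},$$

is within $3/J$ of $\varphi$ on $[0,\frac12]$. It suffices to approximate $G$.

*Step 2: a renewal equation with sum $G$.* Let $N:=\sum_i(L_i+1)$, and split the *sites* $1,\dots,N$ into consecutive blocks of lengths $L_i+1$. Call the first site of each block *idle*. Write each $n\ge1$ as $n=tN+x$ with $t\ge0$ and $1\le x\le N$. Call $n$ *open* if $x$ is not idle and $x\ell\le t<(x+1)\ell$.

For open $n$, put $\beta_n:=\gamma_i$ if $x$ is the second site of block $i$, and $\beta_n:=0$ otherwise. For the other $n$, put $\beta_n:=-1$, except that $\beta_1=\beta_2:=0$. For $\theta\in[0,1]$, let $V_n:=0$ for $n\le0$, and

$$Y_n:=\theta\,(\beta_n+V_{n-N-1}-V_{n-N})^+,\qquad V_n:=V_{n-N}+Y_n\qquad(n\ge1).$$

We claim that $V_{tN+x}=0$ if $x$ is idle, and that

$$V_{tN+x}=\gamma_i\,\psi(\theta)^{j-1}\big(1-(1-\theta)^r\big)$$

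if $x$ is the $j$-th non-idle site of block $i$, where $r$ counts the open indices among $x,N+x,\dots,tN+x$.

We use induction on $n$. Clearly $Y_1=Y_2=0$. At any other non-open $n$ we have $Y_n=0$, because the earlier values of $V$ lie in $[0,1]$. At an open $n$, all open indices of site $x-1$ are at most $n-N-1$, so $\beta_n+V_{n-N-1}=\gamma_i\psi(\theta)^{j-1}$. The recursion then closes a fraction $\theta$ of the gap between $V_{n-N}$ and this number, which proves the claim.

Consequently $\sum_nY_n(\theta)=G(\theta)$, and only the finitely many open $n$ contribute. Moreover,

$$V_{n-N-1}-V_{n-N}=\sum_{k=1}^{n-1}\alpha_kY_{n-k},$$

where $\alpha_k=1$ for $k=N+1,2N+1,\dots$, $\alpha_k=-1$ for $k=N,2N,\dots$, and $\alpha_k=0$ otherwise.

*Step 3: the chain.* Choose $K\ge1$ such that $\beta_n=-1$ for $n\ge K+2$. Take distinct states $u,v_1,\dots,v_N,w_1,\dots,w_K,z,o$, with $v:=v_1$ and $s:=v_N$. Define a map $f$ on them by

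$$u\mapsto v_1\mapsto\dots\mapsto v_N\mapsto v_1,\qquad w_1\mapsto\dots\mapsto w_K\mapsto w_K,\qquad z\mapsto o\mapsto o.$$

Take rationals $\rho\in(\frac12,1)$ and $0<\varepsilon<(1-\rho)/|\mathscr X|$. With $\operatorname{av}h$ the average of $h$, put

$$Th:=\rho\,h\circ f+(1-\rho)\operatorname{av}h+\varepsilon(\Delta_{w_1,o}h)I_u+\varepsilon(\Delta_{z,o}h)\sum_{j=1}^K\beta_{j+2}I_{w_j}.$$

This is a strictly positive stochastic matrix with $T(s,v)>\frac12$. Since $\Delta_{z,o}T=0$, induction gives, for $k\ge1$ and with the indices of the $v_k$ taken modulo $N$,

$$\Delta T^k=\rho^k\Delta_{v_k,v_{k+1}}+\varepsilon\rho^{k-1}\Delta_{w_{\min\{k,K\}},o}+\varepsilon^2\rho^{k-2}\beta_{k+1}\Delta_{z,o}.$$

Hence $a_n=\rho^{n-1}\alpha_n$ and $b_n=\varepsilon^2\rho^{n-3}\beta_n$ for all $n\ge1$. The solution of Eq. (4) is therefore $y_n=\varepsilon^2\rho^{n-2}Y_n(\delta/\rho)$, and

$$\frac{S(\delta)-S(0)}{\pi(s)\varepsilon^2}=\sum_{n\text{ open}}\rho^{n-2}Y_n(\delta/\rho).$$

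This is a finite sum and the $Y_n$ are continuous, so it tends to $G(\delta)$ uniformly on $[0,\frac12]$ as $\rho\to1$. ∎

### A.3 From automata to Markov chains

We need three lemmas. The first turns response sequences into a chain.

**Lemma 8.** *Let $K\ge2$. Any rational sequences $(a_n)$ and $(b_n)$ that vanish outside $\{2,\dots,K\}$ and are bounded in absolute value by $16^{-K}$ are the response sequences of a one-interval model with $K+2$ states. In it, $T^K$ has identical rows, and we may take $\eta=\frac14$.*

*Proof.* Take distinct states $s,z,v,u_1,\dots,u_{K-1}$, and write $u:=u_1$ and $u_K:=v$. Let $E$ be the expectation that gives mass $\frac34$ to $v$ and mass $1/(4K+4)$ to every other state. Put $Th(x):=E(h)$ for $x\in\{s,z,v\}$, and for $1\le j<K$,

$$Th(u_j):=E(h)+\tfrac14\Delta_{u_{j+1},v}h+4^{j-1}\big(a_{j+1}\Delta_{s,v}h+b_{j+1}\Delta_{z,v}h\big).$$

As $4^{j-1}16^{-K}\le4^{-K-2}<1/(4K+4)$, all entries are positive, and every admissible row gives $v$ mass at least $\frac14$. From $\Delta_{s,v}T=\Delta_{z,v}T=0$ we get, by induction,

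$$\Delta T^j=4^{-j}\Delta_{u_{j+1},v}+a_{j+1}\Delta_{s,v}+b_{j+1}\Delta_{z,v}\qquad(0\le j<K).$$

In the same way, $\Delta_{x,v}T^K=0$ for all $x$. Applying these identities to $I_s$ and $I_z$ gives the required responses. ∎

A *network* of size $M$, degree $D$ and bound $B\ge1$ consists of a vector $\xi_0\in\mathbb Q^M\cap[0,1]^M$ and rational $M\times M$ matrices $A_0,\dots,A_D$ with entries in $[-B,B]$, where $A_0$ has zero diagonal. Its *orbit* at $\lambda\in[0,1)$ is given by

$$\xi_{t+1}:=\Big(\sum_{j=0}^D\lambda^jA_j\xi_t\Big)^+,$$

with positive parts taken componentwise. We write $|\xi_t|$ for the sum of the components.

**Lemma 9.** *Given a network, let $H:=3+M(D+1)$ and $K:=2\cdot10^{H+1}$. There are rational sequences $(\alpha_n)$ and $(\beta_n)$, vanishing outside $\{2,\dots,K\}$ and bounded in absolute value by $BH^2$, with the following property. Whenever the orbit at $\lambda$ stays in $[0,1]^M$, the solution of $y_n=\lambda(\beta_n+\sum_{k<n}\alpha_ky_{n-k})^+$ satisfies*

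$$\sum_{n\ge1}y_n=\frac{3\lambda}{1-\lambda}+(\lambda+\dots+\lambda^{D+1})\sum_{t\ge0}\lambda^t|\xi_t|.\tag{6}$$

*Proof.* We use $H$ *channels*, numbered $1,\dots,H$. The first three are *guards*. The others are the pairs $(i,j)$ with $1\le i\le M$ and $0\le j\le D$, in lexicographic order. Put $\sigma_e:=10^e$ and $p:=10^{H+1}$. The *slot* of channel $e$ in *frame* $t\ge0$ is the index $tp+\sigma_e$. By considering the lowest non-zero coefficient, we see that for integers $c_e$ with $|c_e|\le9$,

$$\sum_ec_e\sigma_e\equiv0\pmod p\quad\Longrightarrow\quad\text{all }c_e=0.\tag{7}$$

We connect the channels by the following *wires*:

- $1\to2$, $2\to3$ and $3\to1$, with delay $1$ and weight $1$;
- $(i,j)\to(i,j+1)$ for $j<D$, with delay $0$ and weight $1$;
- $(i',j)\to(i,0)$ for $(i',j)\ne(i,0)$, with delay $1$ and weight $A_j(i,i')$.

A wire $e\to f$ with delay $d$ has *lag* $dp+\sigma_f-\sigma_e$, which lies between $10^4$ and $11\cdot10^H$. By (7), different wires have different lags. Call an integer *free* if it is not congruent modulo $p$ to any $\sigma_f-\sigma_e$, where $e=f$ is allowed.

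Let $\alpha_k$ be the weight of the wire with lag $k$, if there is one. Let $\alpha_k:=-BH^2$ for free $k\in\{2,\dots,K\}$, and $\alpha_k:=0$ otherwise. Let $\beta$ be $1$ at the guard slots of frame $0$, $\xi_0(i)$ at the slot of $(i,0)$ in frame $0$, and $0$ elsewhere.

We show by induction on $n$ that $y_n$ equals

- $\lambda^{t+1}$ at the guard slots of frame $t$,
- $\lambda^{t+1+j}\xi_t(i)$ at the slot of $(i,j)$ in frame $t$,
- $0$ if $n$ is not a slot.

Summing these values gives Eq. (6).

Suppose $n$ is a slot. Its distance to an earlier slot is not free. By (7), that distance is the lag of a wire only if the wire joins the two channels concerned and its delay is the difference of the two frames. So $n$ receives exactly the inputs along its own wires, together with $\beta_n$, and this gives the stated value.

Suppose $n$ is not a slot, so $\beta_n=0$. If no term $\alpha_ky_{n-k}$ is positive, then $y_n=0$. Otherwise, let $t$ be the earliest frame containing an index $n-k$ with a positive term. There are at most $H^2$ wires, so the positive terms sum to at most $BH^2\lambda^{t+1}$. By the bounds on the lags, the three distances $n-tp-\sigma_g$, $g=1,2,3$, lie in $\{2,\dots,K\}$. If one of them is free, that guard contributes $-BH^2\lambda^{t+1}$, and $y_n=0$.

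If none were free, we would have $n\equiv\sigma_g+\sigma_{f_g}-\sigma_{e_g}\pmod p$ for $g=1,2,3$. Here $e_g\ne g$, because $n$ is not a slot. By (7), the three right-hand sides would have the same coefficient vector. It would be positive at $1$, $2$ and $3$, yet it has at most two positive entries. This contradiction completes the induction. ∎

An *automaton* has a finite set $Q$ of control states, an initial state $q_0$ and initial registers $x_0\in\mathbb Q^d\cap[-2,2]^d$. For each $(q,\zeta)\in Q\times\{0,1\}$, it has a successor state and an affine map of $\mathbb R^d$ with coefficients in $\mathbb Q[\lambda]$. At time $t$ it evaluates the *test* $\zeta_t:=(2x_t(1)-1)^+$, and uses the data for $(q_t,\zeta_t)$ to obtain $(q_{t+1},x_{t+1})$. Its run at $\lambda$ is *proper* if $\zeta_t\in\{0,1\}$ and $x_t\in[-2,2]^d$ for all $t$.

**Lemma 10.** *For every automaton there is a network such that, whenever the run at $\lambda$ is proper, the orbit at $\lambda$ stays in $[0,1]^M$ and*

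$$\sum_{t\ge0}\lambda^t|\xi_t|=\frac{d+\frac32+d\lambda}{1-\lambda^2}+\frac14\sum_{t\ge0}\lambda^{2t}\big(\zeta_t+x_t(d)\big).\tag{8}$$

*Its size, degree and bound depend only on $|Q|$, $d$, and bounds on the degrees and coefficients of the polynomials in the affine maps.*

*Proof.* The network has two layers, each of which takes input only from the other. So its matrices have zero diagonal, and if the second layer starts at zero, the layers vanish alternately. Write $[\,\cdot\,]$ for a truth value. At time $2t$, the first layer is to hold

$$e_q=[q_t=q],\qquad r_i^\pm=\frac{2\pm x_t(i)}4,\qquad\kappa=\frac{\zeta_t}4,\qquad\omega=\frac{2+x_t(d)}4,$$

for $q\in Q$ and $1\le i\le d$. Taking $t=0$ defines $\xi_0$. At time $2t+1$, the second layer is to hold

$$g^\pm_{q,\zeta,i}=[q_t=q,\ \zeta_t=\zeta]\,\frac{2\pm x_t(i)}4.$$

To obtain the second layer from the first, use the linear forms $\mathbf 1:=\sum_qe_q$, $\chi_1:=4\kappa$ and $\chi_0:=\mathbf 1-4\kappa$, and set

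$$g^\pm_{q,\zeta,i}:=(r_i^\pm+e_q+\chi_\zeta-2\cdot\mathbf 1)^+.$$

This gives the right value because $0\le r_i^\pm\le1$.

In the other direction, $g^+_{q,\zeta,1}+g^-_{q,\zeta,1}$ equals $[q_t=q,\zeta_t=\zeta]$, and $2(g^+_{q,\zeta,i}-g^-_{q,\zeta,i})$ equals this truth value times $x_t(i)$. So the constant $1$, the values $[q_{t+1}=q]$ and the components of $x_{t+1}$ are linear forms in the second layer, with coefficients in $\mathbb Q[\lambda]$. Each value required in the first layer at time $2t+2$, including $\kappa$, is therefore the positive part of such a form.

Finally, $|\xi_{2t}|=d+\frac32+\frac14(\zeta_t+x_t(d))$ and $|\xi_{2t+1}|=d$. ∎

### A.4 The Series Theorem

*Proof of Theorem 5.* Let $c=2^{-L}\le1$ be a constant that we fix in Step 4, and put $\lambda:=c\delta$ and $\Lambda:=\lambda^2$.

*Step 1: polynomials as words.* Let four symbols act on a pair $(w,e)$, initially $(0,1)$:

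- $+$ and $-$ replace it by $((w\pm e)/2,\ e/2)$;
- $\times$ replaces it by $(\lambda w,\ ce)$;
- $!$ *emits* $w$ and resets the pair to $(0,1)$.

We always have $|w|\le1$ and $0<e\le1$. The signs add $\pm1$ to the ratio $w/e$, and $\times$ multiplies it by $\delta$.

Let the word $\mathsf W_k$ consist of $k$ copies of $+-$, then Horner's scheme for $P_k$ with its coefficients written in unary, and then $!$. If $\mathsf W_k$ contains $f_k$ signs, it emits

$$2^{-f_k}c^{\deg P_k}P_k(\delta).\tag{9}$$

*Step 2: a counter machine.* The infinite word $\mathsf W_1\mathsf W_2\cdots$ is computable and does not depend on $c$. It is therefore printed by a counter machine (Minsky, 1967). Such a machine has finitely many counters, initially zero. Each of its finitely many instructions increments a counter, decrements a counter known to be positive, branches on whether a counter is zero, or prints a symbol. Let $\iota_j$ be the instruction executed at step $j\ge0$. Let $\epsilon_j$ be the value emitted at that step, or $0$ if there is none.

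Following Minsky, assign distinct primes $p_i$ to the counters, and let $\Pi$ be their product. If the counters hold $c_i(j)$ before step $j$, put

$$N_j:=(2\Pi+1)^j\prod_ip_i^{c_i(j)},\qquad t_j:=N_0+\dots+N_{j-1}.$$

Then $N_0=1$ and $N_{j+1}=\gamma_jN_j$, where $\gamma_j\ge2$ depends only on $\iota_j$, and $\Pi\gamma_j$ is an integer. The next instruction $\iota_{j+1}$ is determined by $\iota_j$ and $N_j\bmod\Pi$. Induction gives $N_j\ge t_j+1$, so

$$t_{j+1}+1\ge2(t_j+1).\tag{10}$$

*Step 3: an automaton that cancels its own tests.* The automaton spends $N_j$ time units on step $j$. Its six registers are $(\tau,\tau',\phi,w,e,o)$. Here $\tau$ times the present step, $\tau'$ prepares the timer for the next step, and $\phi$ prepares the cancellation of the test that will end that next step.

We maintain the following invariant. At time $t_j+i$, with $1\le i\le N_j$, the control state is $(\iota_j,\ i\bmod\Pi)$, the pair $(w,e)$ has its value from before step $j$, and

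$$\tau=2^{\,i-N_j},\qquad\tau'=2^{-\lfloor\gamma_ji\rfloor},\qquad\phi=\Lambda^{\lfloor\gamma_ji\rfloor-1}.$$

The test $(2\tau-1)^+$ is then $0$ for $i<N_j$ and $1$ for $i=N_j$.

If the test is $0$, let $k:=\lfloor\gamma_j(i+1)\rfloor-\lfloor\gamma_ji\rfloor$, which depends only on the control state. Advance $i\bmod\Pi$, keep $(w,e)$, and set

$$(\tau,\tau',\phi,o)\leftarrow(2\tau,\ 2^{-k}\tau',\ \Lambda^k\phi,\ 0).$$

If the test is $1$, then $\tau'=2^{-N_{j+1}}$ and $\phi=\Lambda^{N_{j+1}-1}$. The control state now contains $N_j\bmod\Pi$, so it determines $\iota_{j+1}$ and $k:=\lfloor\gamma_{j+1}\rfloor$. Move to $(\iota_{j+1},1)$, apply the printed symbol (if any) to $(w,e)$, and simultaneously set

$$(\tau,\tau',\phi,o)\leftarrow(2\tau',\ 2^{-k},\ \Lambda^{k-1},\ \epsilon_j-\phi).$$

Since $\epsilon_j$ is $w$ or $0$, according to $\iota_j$, this map is affine. Both rules preserve the invariant.

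At time $t_0=0$, start with registers $(1,\frac12,1,0,1,0)$ in an extra control state. It applies the second rule as if a step $j=-1$ had just ended without printing, so $\epsilon_{-1}=0$. This establishes the invariant at time $1$, and the run is proper for all $\lambda\in[0,1)$.

The test is $1$ exactly at the times $t_j$. The last register vanishes except at the times $t_j+1$, where it equals $\epsilon_{j-1}-\Lambda^{N_j-1}$. As $t_j+N_j=t_{j+1}$, the contributions of the tests telescope:

$$\sum_{t\ge0}\Lambda^t(\zeta_t+o_t)=\sum_{j\ge0}\big(\Lambda^{t_j}-\Lambda^{t_{j+1}}+\Lambda^{t_j+1}\epsilon_{j-1}\big)=1+\sum_{j\ge0}\Lambda^{t_{j+1}+1}\epsilon_j.\tag{11}$$

Let $j_k$ be the step that prints the last symbol of $\mathsf W_k$, and put

$$n_k:=2(t_{j_k+1}+1),\qquad m_k:=f_k+L(n_k+\deg P_k).$$

By (9), the right-hand side of Eq. (11) is $1+\sum_k2^{-m_k}\delta^{n_k}P_k(\delta)$.

Both sequences are computable. We have $f_k+\deg P_k\le j_k\le n_k$, so $m_k\le(2L+1)n_k$. The absolute values of the coefficients of $P_k$ sum to at most $f_k\le2^{m_k}$. Finally, $j_{k+1}-j_k\ge k$ and Eq. (10) give $n_{k+1}\ge2^kn_k$. This proves statements 2 and 3.

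*Step 4: the choice of $c$.* Apply Lemma 10 to the automaton, and Lemma 9 to the resulting network. The constant $c$ enters the automaton only as a coefficient in $(0,1]$, in the rule for $\times$. So $M$, $D$ and $B$, and with them $H$ and $K$, can be fixed independently of $c$. Now choose $L$ such that $cBH^2\le16^{-K}$, and let $\alpha$ and $\beta$ be the sequences obtained for this $c$.

Lemma 8 provides a model with responses $a=c\alpha$ and $b=c\beta$, and with the two additional properties claimed in the theorem. Since $\lambda=c\delta$, its renewal equation (4) is the one in Lemma 9. Combining Eqs. (4), (6), (8) and (11), with $d=6$, gives Eq. (5) with

$$U=\frac{\pi(s)}4(\lambda+\dots+\lambda^{D+1}),\qquad R=\pi(z)+\frac{3\pi(s)\lambda}{1-\lambda}+U\cdot\Big(1+\frac{30+24\lambda}{1-\lambda^2}\Big).$$

As $\pi$ is rational and positive, statement 1 follows. ∎

### A.5 Rationality and undecidability

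*Proof of Theorem 6.* For $\delta\in\mathscr D$, the value $S(\delta)$ is rational if and only if some rational $r$ lies between the bounds (3) for all $n$. These bounds are computable rationals, so this is a $\Sigma^0_2$ condition.

Conversely, let $W=\{\delta:(\exists i)(\forall j)\,\mathcal R(\delta,i,j)\}$. Let $g(\delta,k)$ be the least $i<k$ such that $\mathcal R(\delta,i,j)$ holds for all $j\le k$, or $k$ if there is none. Then $g$ is computable and non-decreasing in $k$. It is eventually constant in $k$ exactly when $\delta\in W$.

Enumerate $\mathscr D$ computably. Let $P_k(X)$ be the product of the factors $qX-p$ over those reduced fractions $p/q$, among the first $k$ elements, for which $g(p/q,k)=g(p/q,k+1)$. Then $\delta\in W$ if and only if $P_k(\delta)=0$ for all large $k$.

Apply Theorem 5, and fix $\delta=p/q\in\mathscr D$. Let $\Theta$ be the sum of the series in Eq. (5), and $\Theta_k$ its partial sums. If $\delta\in W$, then $\Theta$ is a finite sum, so $S(\delta)$ is rational.

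Suppose now that $S(\delta)$ is algebraic. Then so is $\Theta$, say of degree $\nu\ge1$. By Liouville's inequality, there is $\kappa>0$ such that $|\Theta-r|\ge\kappa\,b^{-\nu}$ for every rational $r\ne\Theta$ with denominator $b$. The denominator of $\Theta_k$ is at most $2^{\max_{i\le k}m_i}q^{2n_k}\le C^{n_k}$ for some constant $C$, while $|\Theta-\Theta_k|\le2^{1-n_{k+1}}$. Since $n_{k+1}/n_k\to\infty$, we must have $\Theta_k=\Theta$ for all large $k$. Hence $P_k(\delta)=0$ for all large $k$, and $\delta\in W$. ∎

*Proof of Theorem 7.* Run the $l$-th Turing machine on empty input for $k$ steps. Put $\sigma(l,k):=1$ if it has accepted, $-1$ if it has rejected, and $0$ if it has not halted. By Lagrange interpolation and clearing denominators, we can compute an integer polynomial $P_k$ whose sign at $2^{-l}$ is $\sigma(l,k)$ for $l=1,\dots,k$.

Apply Theorem 5 once, to this sequence. For $\delta_l:=2^{-l}$, the number

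$$r_l:=R(\delta_l)+U(\delta_l)\sum_{k<l}2^{-m_k}\delta_l^{n_k}P_k(\delta_l)$$

is a rational that can be computed from $l$. The difference $S(\delta_l)-r_l$ is a sum of terms with signs $\sigma(l,k)$, $k\ge l$. It is therefore positive if the $l$-th machine accepts, negative if it rejects, and zero if it never halts. Each of these three properties is undecidable, and remains so when finitely many $l$ are excluded. ∎

## References

Baeumer, B. and Kresin, C. (2026). Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A. and Shirmohammadi, M. (2019). On the complexity of value iteration. *ICALP*. arXiv:1807.04920.

Bell, J. P., Diller, J. and Jonsson, M. (2020). A transcendental dynamical degree. *Acta Mathematica* 225.

Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.

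Coupé, V. M. H. and van der Gaag, L. C. (2002). Properties of sensitivity analysis of Bayesian belief networks. *Annals of Mathematics and Artificial Intelligence* 36.

De Cooman, G., Hermans, F. and Quaeghebeur, E. (2008). Sensitivity analysis for finite Markov chains in discrete time. *UAI*. arXiv:1408.2029.

De Cooman, G., Hermans, F. and Quaeghebeur, E. (2009). Imprecise Markov chains and their limit behavior. *Probability in the Engineering and Informational Sciences* 23.

Hartfiel, D. J. (1998). *Markov Set-Chains*. Springer.

Hermans, F. and De Cooman, G. (2012). Characterisation of ergodic upper transition operators. *International Journal of Approximate Reasoning* 53.

Koiran, P., Cosnard, M. and Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132.

Mahler, K. (1965). Arithmetic properties of lacunary power series with integral coefficients. *Journal of the Australian Mathematical Society* 5.

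Marques, D. and Moreira, C. G. (2017). On exceptional sets of transcendental functions with integer coefficients: solution of a Mahler's problem. arXiv:1708.09483.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Sangalli, M., Quaeghebeur, E. and Krak, T. (2026). Lower and upper stationary distributions and the limit behaviour of imprecise Markov chains. arXiv:2612.13469.

Schweitzer, P. J. (1968). Perturbation theory and finite Markov chains. *Journal of Applied Probability* 5.

Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences* 50.

Škulj, D. (2016). Perturbation bounds and degree of imprecision for uniquely convergent imprecise Markov chains. arXiv:1602.08901.

Stelzer, F., Röhm, A., Vicente, R., Fischer, I. and Yanchuk, S. (2021). Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nature Communications* 12.

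Suilen, M. and Pérez, G. A. (2026). The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

Varonka, A. and Watanabe, K. (2025). On piecewise affine reachability with Bellman operators. arXiv:2502.19923.
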